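# The Optimal Throughput of Keyless Frequency Hopping against a Delayed Jammer: A Percolation Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**—Uncoordinated frequency hopping (UFH) needs no shared key, but with a fixed number of radios it guarantees only $O(1/n)$ packets per timeslot when a fixed fraction $\rho$ of $n$ channels is jammed. Regret bounds for adaptive UFH do not say whether this loss is necessary. We study the best throughput over all one-way keyless protocols, assuming that packets cannot be forged and that the jammer monitors every channel. The receiver and the jammer need $L$ and $\Delta$ timeslots, respectively, to act on the content of a packet. As $n\to\infty$, the answer is governed by an oriented percolation model of range $\Delta-L$. If the model is subcritical, the optimal throughput is $\Theta(1/n)$. If it is supercritical, there is a sharp threshold at $\Delta=(\ln n)/\gamma$, where $\gamma$ is its extinction rate. Below the threshold we find the exact exponent of the throughput. Above it, the throughput converges to the shared-key throughput times the percolation probability. One simple protocol achieves all these rates. In particular, a receiver that is only two timeslots faster than the jammer can obtain constant throughput, provided $\rho$ is below a critical value and $\Delta$ is above the threshold.

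## I. INTRODUCTION

Frequency hopping resists jamming when the two ends share a hopping sequence that the jammer does not know. A sender addressing unknown receivers has no such secret, and without a return link it cannot negotiate one. UFH [2], [3] lets both ends hop at random and relies on chance meetings. The price is high. With one radio at each end and half of $n$ channels jammed, a shared key gives $1/2$ packet per timeslot, while UFH gives $1/(2n)$.

Wang, Xu, Ren and Li [1] sought a theory of optimal UFH. They let the receiver run a bandit algorithm and bounded its regret against the best fixed set of channels. This optimizes the receiver for a given sender. It leaves open how fast a message can be delivered when the sender's strategy and the packet contents are designed as well.

Our starting point is a timing estimate in [1]. Sensing and switching take a jammer about 10 ms, while the radios hop 500 to 1500 times per second. The estimate is used there to exclude jamming within the current timeslot, but it amounts to several timeslots. Information that everyone can hear is a temporary secret for a receiver that can act on it first. We determine what this temporary secret is worth.

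Let $m$ be the smaller of the sender's and the receiver's numbers of radios, and call $D=\Delta-L$ the receiver's *advantage*. For one-way protocols with unforgeable packets, our contributions are as follows.

- We give a protocol whose throughput is the same against every admissible jammer, and we express that throughput through a percolation cluster. We also construct a jammer that confines every protocol to almost the same cluster.
- For fixed $\rho$ and fixed numbers of radios, we derive the phase diagram of the optimal throughput as $n\to\infty$ (Theorem 1). An advantage of at most one timeslot leaves it at $\Theta(1/n)$, while an advantage of two can make it constant. If $D\to\infty$, however slowly, and $\Delta\ge(1+\epsilon)\ln n/(m\ln(1/\rho))$, it converges to the full shared-key throughput.
- For one radio at each end, $L=0$ and $\Delta\ge1$, we give a closed formula that is within an absolute constant factor of the optimum for all $n$, $\rho$ and $\Delta$ (Theorem 9).

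Section II presents the model and Section III reviews earlier work. Section IV gives the protocol and the main theorem. Section V contains the proofs, Section VI gives numerical examples, and Section VII concludes.

## II. MODELS AND PROBLEM FORMULATION

### A. System Model

There are $n$ orthogonal channels and a common clock. In slot $t$ the sender transmits one packet on each channel of a set $S_t$, with $|S_t|\le k_s$. The receiver listens on a set $Y_t$, with $|Y_t|\le k_r$. The jammer blocks a set $J_t$ of $k_j$ channels. We put $m=\min\{k_s,k_r\}$ and assume $1\le k_s,k_r\le n$ and $m\le k_j<n$.

On each channel of $Y_t\cap J_t$ the receiver observes only "jammed". On its other channels it observes the packet, or "idle" if there is none. The sender observes nothing. The two ends have independent private randomness and no shared secret.

The receiver has *latency* $L\ge0$. That is, $Y_t$ depends only on its randomness and on its observations in slots up to $t-L-1$.

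We treat forged or replayed packets as jamming. This idealizes signatures that cover the slot number and use a certified public key. It requires no shared secret, but it is stronger than the per-message verification of [1].

### B. Attack Model

The jammer knows the protocol and is computationally unrestricted in choosing its channels. When it chooses $J_t$, it knows

- all earlier channel choices $S_s$ and $Y_s$, $s<t$;
- the content of every packet sent in slots up to $t-\Delta-1$.

We call $\Delta\ge0$ its latency. Like the adaptive jammer of [1], it watches the whole band and learns the outcome of every past slot, but it cannot react within a slot. The latency applies only to packet contents. Our upper bounds remain valid if it never observes the receiver and sees the sender's channels only with latency $\Delta$.

### C. Optimal Keyless Frequency Hopping: the Problem Formulation

The gain in slot $t$ is $g_t=|(S_t\cap Y_t)\setminus J_t|$, and $G_T=\sum_{t\le T}g_t$. As in [1], we count packets rather than bits. The *optimal throughput* is

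$$C=\sup_{T\ge1}\ \sup_{\text{protocol}}\ \inf_{\text{jammer}}\ \frac{\mathbb E\,G_T}{T}.$$

Since a protocol can be repeated independently, this is also the best long-run rate. With a shared secret hopping sequence the optimum would be

$$\mu=m(1-k_j/n).$$

Indeed, uniform hopping achieves $\mu$, and uniform jamming allows no more. Thus $C\le\mu$.

**TABLE I. Main notation**

| Symbol | Meaning |
|---|---|
| $L,\ \Delta$ | latencies of the receiver and the jammer |
| $D=\Delta-L$ | receiver's advantage |
| $C,\ \mu$ | optimal throughput without and with a key |
| $R$ | throughput of Algorithm 1 |
| $\mathcal K_t,\ Z$ | backward cluster of slot $t$; size of $\mathcal K_0$ |
| $\theta_d,\ p_c(d),\ \gamma_d$ | percolation probability, critical point, extinction rate |

## III. RELATED WORK

**Anti-jamming communication without shared keys.** Strasser et al. introduced UFH [2] and studied its efficiency [3]. The bandit receiver of [1] was extended by Zhou and Jiang [4] to stochastic and mixed environments. These guarantees are relative to a fixed set of channels. The optimality of hopping over $2k_j$ channels for chance meetings appears in [3], [5], and Theorem 8 below is a simple extension of that fact.

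The closest protocol idea known to us is USD-FH [6], in which the sender discloses a hopping seed without coordination and then transmits on the resulting pattern. Timed disclosure has also been used with spreading codes [7]. We therefore do not claim the idea of disclosing hops. Our contribution is the sliding disclosure window, its analysis, and the matching bounds over all protocols.

**Delayed adversaries.** Torrieri [8] studied the timing limits of follower jammers. Dey et al. [9], [10] showed that delaying an adversary can raise the capacity of a channel, and that a delay of one symbol can suffice. Their decoder observes the entire channel output. Our receiver must choose a few channels in advance, so a lost packet can also cost it later packets. Gossner and Tomala [11] studied how a team in a repeated game creates correlation that is hidden from its opponent.

**Oriented percolation.** We use standard results from [12]–[14]. Durrett and Schonmann [15] determined the exponential lifetime of the contact process on an interval by planar duality. Lemma 6 follows their strategy, and we prove it for the lattices needed here. Lemma 4 is the covering argument of Benjamini and Schramm [16].

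## IV. THE PROPOSED APPROACH

### A. Solution Overview

Suppose $D\ge1$. The *window* of slot $t$ consists of the slots $t-\Delta,\dots,t-L-1$. In slot $t$ the receiver can use packets from this window, and the jammer cannot. Call slot $t$ *informed* if a packet was received in its window.

The sender announces $S_t$ in every packet of that window and nowhere else. A chance meeting then informs $D$ later slots. Each of them that escapes jamming informs $D$ more. The throughput depends on whether this cascade survives until the next chance meeting.

### B. A Hop-Announcing Algorithm for UFH

**Algorithm 1** (input: $n,k_s,k_r,L,\Delta$)

*Initialization:* The sender draws independent uniform $m$-sets $S_1,S_2,\dots$ The receiver draws independent uniform $k_r$-sets $Y'_1,Y'_2,\dots$

*For slot $t=1,2,\dots$:*

1. The sender transmits $m$ new erasure-coded fragments on $S_t$. Each packet also lists $S_{t+L+1},\dots,S_{t+\Delta}$.
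2. If slot $t$ is informed, the receiver listens on $S_t$. Otherwise it listens on $Y'_t$.

The list occupies $mD\lceil\log_2n\rceil$ bits. The algorithm can be run with any lower bound on the jammer's latency that exceeds $L$ in place of $\Delta$.

To state its performance, let $\mathbb L_d$ be the directed graph with sites

$$\{(x,y)\in\mathbb Z^2:\ x\equiv(d-1)y \pmod 2\}$$

and edges $(x,y)\to(x',y+1)$ for $|x'-x|\le d-1$. Each site has $d$ outgoing edges. We call $y$ the level of the site. Sites are independently *open* with probability $p$. A path is open if all its sites after the first are open.

Let $a(w)$ be the probability that no infinite open path starts from a given set of $w$ consecutive sites of level 0. Define

$$\theta_d(p)=1-a(1),\qquad p_c(d)=\inf\{p:\theta_d(p)>0\},\qquad \gamma_d(p)=\inf_{w\ge1}\frac1w\ln\frac1{a(w)}.$$

Then $p_c(1)=1$, and $d=2$ is ordinary oriented site percolation. For $d=\infty$, set $p_c(\infty)=0$, $\theta_\infty(p)=1$ and $\gamma_\infty(p)=\ln\frac1{1-p}$.

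**Theorem 1:** Fix $k_s$, $k_r$ and $\rho\in(0,1)$, and put $p=1-\rho^m$. Let $n\to\infty$ with $k_j=\lfloor\rho n\rfloor$ and with latencies satisfying

$$\Delta-L\to d\in\{1,2,\dots,\infty\},\qquad \Delta/\ln n\to\alpha\in[0,\infty].$$

(a) If $p>p_c(d)$ and $\alpha\gamma_d(p)>1$, then $C\to m(1-\rho)\,\theta_d(p)$.

(b) If $p>p_c(d)$ and $\alpha\gamma_d(p)\le1$, then $C=n^{\alpha\gamma_d(p)-1+o(1)}$.

(c) If $p<p_c(d)$, then $C=\Theta(1/n)$. If $p=p_c(d)$, then $C\to0$.

The same statements hold for the throughput $R$ of Algorithm 1.

## V. PERFORMANCE ANALYSIS

Parts A and B reduce the communication problem to percolation on the time axis. Part C analyzes that model and Part D proves Theorem 1. We assume $D\ge1$ until Part E.

Suppose each integer slot is independently open with probability $p$. The *backward cluster* $\mathcal K_t$ is the set of slots $s<t$ reachable from $t$ by backward jumps that have lengths in $\{L+1,\dots,\Delta\}$ and land only on open slots. Put $Z=|\mathcal K_0|$ and

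$$\pi(k)=1-\binom km\Big/\binom nm .$$

### A. Throughput of the Algorithm

**Lemma 2:** Under Algorithm 1, the law of $(g_t)$ is the same for every jammer. Moreover, $G_T/T$ converges almost surely and in mean to

$$R=\mu\Big[1-\Big(1-\frac{k_r}n\Big)\mathbb E_{\pi(k_j)}(1-h)^Z\Big],\tag{1}$$

where $h\ge k_r/n$ is defined in the proof. If $m=1$, then $h=k_r/n$.

*Proof:* The packets that the jammer can read before slot $t$ list only hops with indices below $t$. By induction, $J_t$ is a function of the jammer's randomness and $(S_s,Y'_s)_{s<t}$. The pair $(S_t,Y'_t)$ is independent of these variables. By symmetry among the channels, the pairs

$$W_t=|S_t\setminus J_t|,\qquad W'_t=|(S_t\cap Y'_t)\setminus J_t|$$

are therefore i.i.d., with a law that does not depend on the jammer. Their means are $\mu$ and $\mu k_r/n$. The gain is $W_t$ in an informed slot and $W'_t$ otherwise.

Call slot $t$ open if $W_t>0$, which has probability $\pi(k_j)$. Call it a *seed* if $W'_t>0$. Every seed is open, and we put $h=\mathbb P(\text{seed}\mid\text{open})$. Since $Y'_t$ contains any given channel with probability $k_r/n$, we have $h\ge k_r/n$, with equality when $m=1$.

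A slot has a reception exactly when it is a seed, or is open and informed. By induction, $t$ is informed exactly when $\mathcal K_t$ contains a seed $s\ge1$.

Extend the i.i.d. pairs to all integers and drop the condition $s\ge1$. This gives a stationary ergodic gain sequence, in which a slot is uninformed with probability $\mathbb E(1-h)^Z$. Its mean is (1). It agrees with the true sequence after the first run of $\Delta$ closed positive slots, because no jump crosses such a run. The ergodic theorem completes the proof. ∎

### B. An Upper Bound for All Protocols

A general sender may correlate its hops and put anything in its packets. The following jammer handles this by using a few channels to suppress chance meetings and jamming at random with the rest.

**Lemma 3:** Let $0\le r\le k_j$ be an integer, and put $\eta=k_sk_r/(r+1)$ and $p'=\pi(k_j-r)$. For every $N\in\{0,1,\dots,\infty\}$,

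$$C\le\eta+m\Big(1-\frac{k_j-r}n\Big)\Big[\mathbb P_{p'}(Z>N)+\eta\,\mathbb E_{p'}\min\{Z,N\}\Big].\tag{2}$$

*Proof:* Fix a protocol. Let $\omega$ be the sender's entire sequence of channels and packets, and let $\xi$ be the receiver's randomness. They are independent, because the sender observes nothing.

Let $\bar Y_t$ be the set the receiver would choose in slot $t$, with the same $\xi$ and the same jamming, if the sender were silent from slot $t-\Delta$ onward. If $t$ is uninformed, induction over its window shows that the real and hypothetical observations agree. Hence

$$t\text{ uninformed}\ \Longrightarrow\ Y_t=\bar Y_t.\tag{3}$$

*The jammer.* It computes $q_t(f)=\mathbb P_\xi(f\in\bar Y_t)$, holding fixed its own past actions and the transmissions up to slot $t-\Delta-1$. Let $B_t$ consist of $r$ channels with the largest $q_t(f)$. It draws a fresh uniform set $U_t$ of $k_j-r$ channels and jams $B_t\cup U_t$, padded to size $k_j$ by a fixed rule.

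Since $\sum_fq_t(f)\le k_r$, we have $q_t(f)\le k_r/(r+1)$ outside $B_t$. Also, $\xi$ is independent of $\omega$ and the jamming sequence taken together. Therefore

$$\Lambda_t:=|(S_t\cap\bar Y_t)\setminus B_t|\quad\text{satisfies}\quad\mathbb E\Lambda_t\le\eta .$$

By (3), $g_t\le\Lambda_t$ in every uninformed slot.

*The percolation.* Pad $S_t\cap Y_t$ to an $m$-set $M_t$ by a fixed rule, and put $W_t=|M_t\setminus U_t|$. Then $g_t\le W_t$. Let $\mathcal F_t=\sigma(\omega,\xi,U_1,\dots,U_{t-1})$. The set $M_t$, the variable $\Lambda_t$, all earlier $W_s$, and the event that $t$ is informed are $\mathcal F_t$-measurable.

By symmetry, $W_t$ is independent of $\mathcal F_t$. Thus $W_t,W_{t+1},\dots$ are i.i.d. and jointly independent of $\mathcal F_t$. Call $t$ open if $W_t>0$, which has probability $p'$. Give the nonpositive slots independent states with the same law.

If $t$ is informed, jump to a reception in its window, and repeat until reaching an uninformed slot $s$. Every slot with a reception is open, so $s\in\mathcal K_t$. Also $\Lambda_s\ge1$.

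Let $\mathcal K_t^N$ consist of the $N$ latest slots of $\mathcal K_t$, or all of them if there are fewer. The event $s\in\mathcal K_t^N$ depends only on $W_s,\dots,W_{t-1}$, so it is independent of $\Lambda_s$. Consequently,

$$\begin{aligned}\mathbb P(t\text{ informed})&\le\mathbb P(|\mathcal K_t|>N)+\sum_{1\le s<t}\mathbb P(\Lambda_s\ge1)\,\mathbb P(s\in\mathcal K_t^N)\\&\le\mathbb P_{p'}(Z>N)+\eta\,\mathbb E_{p'}\min\{Z,N\}.\end{aligned}$$

Finally, $\mathbb Eg_t\le\mathbb E\Lambda_t+\mathbb EW_t\cdot\mathbb P(t\text{ informed})$ for every $t$. This gives (2). ∎

### C. The Size of the Backward Cluster

For $D=d$, the map

$$\phi(x,y)=-\tfrac12\big(x+(L+1+\Delta)y\big)$$

sends the sites of $\mathbb L_d$ to integers. It sends the $d$ edges leaving a site to the $d$ backward jumps. It is injective on the strip $|x|\le L$, because $L+1+\Delta>2L$. Thus the time axis is a copy of $\mathbb L_d$ wound around a cylinder with about $\Delta$ sites per turn.

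Let $Z^*$ be the number of sites other than the origin that are reached from it by open paths. Let $\tau$ be the supremum of the lengths of these paths. For $2\le d<\infty$ we use the following known facts.

- **(P1)** If $p<p_c(d)$, then $\tau$ has an exponential tail, so $\mathbb E_pZ^*<\infty$. Also $\theta_d(p_c(d))=0$. See [14, Eq. (20) and Remark 4.6].
- **(P2)** If $p>p_c(d)$, there is $c>0$ such that $\mathbb P(y\le\tau<\infty)\le e^{-cy}$ and $a(w)\le e^{-cw}$ for all $y,w\ge1$. See [14, Theorem 4.3]. In particular, $\gamma_d(p)>0$.
- **(P3)** If $p>p_c(d)$, there is $\nu>0$ such that, almost surely on $\{\tau=\infty\}$, the rightmost and leftmost reached sites of level $y$ are at $\pm\nu y+o(y)$. See [12], [13] and the shape theorem [14, Theorem 1].

For $d=1$ and $p<1$, we have $\mathbb E_pZ^*=p/(1-p)$. We also use Harris's inequality, which says that decreasing events are positively correlated. Below, $K$ denotes constants that do not depend on the latencies or on the box dimensions.

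**Lemma 4:** If $D=d$, then $Z$ is stochastically dominated by $Z^*$.

*Proof:* Explore $\mathcal K_0$ by repeatedly examining a new slot that is one jump from a slot already reached. Lift slot 0 to the origin, and lift each new slot along the edge corresponding to that jump. The map $\phi$ returns each lift to its slot, so the lifts are distinct. Copy the examined states to the lifts and give the other sites independent states. The resulting configuration is i.i.d., and every slot of $\mathcal K_0$ lifts into the cluster of the origin. ∎

**Lemma 5:** Let $p_c(d)<p<1$ and $\beta>\gamma_d(p)$. There is $p^+>p$ such that $\mathbb E_{p^+}Z\le Ke^{\beta\Delta}$ whenever $D=d$. For $d=\infty$, the bound holds for all $D\ge1$.

*Proof:* A block of $\Delta$ closed slots stops the cluster, so $\mathbb E_{p^+}Z\le\Delta(1-p^+)^{-\Delta}$. This settles $d=\infty$, and also any bounded range of $\Delta$.

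For finite $d$, choose $\beta'\in(\gamma_d(p),\beta)$ and $w$ with $a(w)>e^{-\beta'w}$. Then choose $H$ large and $p^+>p$ close to $p$. With $\mathbb P_{p^+}$-probability more than $e^{-\beta'w}$, no open path of $H$ steps starts from $w$ given consecutive sites. For large $\Delta$, the map $\phi$ is injective on the sites involved, so the same holds for $w$ consecutive slots. By Harris's inequality, it holds for $\Delta$ consecutive slots with probability at least $e^{-\beta'(\Delta+w)}$.

Divide the negative integers into stretches of length $(H+1)\Delta$, and consider this event for the latest $\Delta$ slots of each stretch. The events are independent. A path that passes a stretch must land in these $\Delta$ slots and then make more than $H$ jumps, so each event stops the cluster. Hence

$$\mathbb E_{p^+}Z\le(H+1)\Delta\, e^{\beta'(\Delta+w)}\le Ke^{\beta\Delta}.\qquad∎$$

For the matching lower bound, draw every edge whose upper endpoint is open as a straight segment. A *track* is the graph of a continuous function $x(y)$, on a closed interval of heights, that lies in the union of these segments. It is traversed upward.

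Every open path is a track. Conversely, a track has slope at most $d-1$ in absolute value, so a track that starts at a site visits an open path at integer heights. Two tracks that meet can be spliced.

**Lemma 6:** Let $2\le d<\infty$, $p_c(d)<p<1$ and $\gamma=\gamma_d(p)$. For even $w\ge2$ and integer $H\ge1$, let $Q=[-w,w]\times[0,H]$. Then

$$\mathbb P(\text{no track in }Q\text{ joins the bottom to the top})\le KHw\,e^{-\gamma w}.$$

*Proof:* For $u,v\in[0,H)$, define the *lower boundary* of $Q$ as the bottom, the left side up to height $u$, and the right side up to height $v$. The rest of $\partial Q$ is the *upper boundary*. Let $F_{u,v}$ be the decreasing event that no track in $Q$ runs from the lower to the upper boundary.

*Step 1: Some $F_{u,v}$ occurs.* Suppose there is no crossing. Let $u$ and $v$ be the greatest heights at which tracks in $Q$ from the bottom meet the left and right sides, with value 0 if there is no such track. These heights are integers or heights at which an edge crosses a side. Hence they are multiples of $1/(d-1)!$.

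No track from the bottom reaches the upper boundary. Suppose that a track $\sigma$ reaches it from $(-w,y)$, where $0<y\le u$. Let $\sigma'$ be a track in $Q$ from the bottom to $(-w,u)$. At height $y$ we have $\sigma\le\sigma'$. If $\sigma$ reaches height $u$, then $\sigma\ge\sigma'$ there. Otherwise $\sigma$ ends on the right side, where again $\sigma\ge\sigma'$. So the tracks meet, and splicing gives a track from the bottom to the upper boundary. This is a contradiction. The right side is symmetric, so $F_{u,v}$ occurs.

*Step 2: $\mathbb P(F_{u,v})\le e^{-\gamma w}$.* Place $N$ boxes in a row, each the mirror image of the previous one in their common side. These reflections preserve $\mathbb L_d$. By Harris's inequality, all $N$ reflected events occur with probability at least $\mathbb P(F_{u,v})^N$.

Adjacent boxes have the same lower boundary on their common side. Consider a track in the row that starts on a lower boundary. Splitting it where it changes boxes shows that it never meets an upper boundary.

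At least $wN-dH$ consecutive sites of level 0 are at distance $dH$ or more from both ends of the row. Paths from them cannot leave the row before height $H$, so none of these paths is infinite. By the definition of $\gamma$,

$$\mathbb P(F_{u,v})^N\le e^{-\gamma(wN-dH)}.$$

Now let $N\to\infty$.

*Step 3: $\mathbb P(F_{u,v})\le Ke^{-c'|u-v|}$ for some $c'>0$.* Assume $v>u$, and join $Q$ to its mirror image along the right side. If both events occur, no site $(w,y)$ with $y$ even and $u<y\le v$ starts an infinite open path. Indeed, such a path would meet the top, or an outer side above height $u$.

Test these sites as follows, starting with the lowest. If the longest open path from the current site has length $\tau_i<\infty$, this is determined by the next $\tau_i+1$ levels. Move up to the first even level that is at least $\tau_i+1$ higher. The new test is independent of the earlier ones, and the move is at most $\tau_i+2$.

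If all the sites fail, then for some $j\ge0$ the first $j$ tests fail and $\sum_{i\le j}(\tau_i+2)\ge v-u-2$. By (P2) and $\mathbb P(\tau<\infty)<1$, we can choose $c'>0$ with

$$\psi:=\mathbb E\big[e^{2c'(\tau+2)};\ \tau<\infty\big]<1 .$$

Harris's and Markov's inequalities give $\mathbb P(F_{u,v})^2\le e^{-2c'(v-u-2)}\sum_{j\ge0}\psi^j$, as required.

Finally, there are at most $KH$ values of $u$. For each of them, the sum over $v$ of $\min\{e^{-\gamma w},Ke^{-c'|u-v|}\}$ is at most $Kwe^{-\gamma w}$. ∎

**Lemma 7:** Let $p_c(d)<p<1$ and $0<\beta<\gamma_d(p)$. If $\Delta\to\infty$ and $D\to d$, then

$$\liminf\ \mathbb P_p(Z\ge e^{\beta\Delta})\ge\theta_d(p).$$

*Proof:* *Finite $d$.* Let $w$ be the largest even integer not exceeding $L$, and let $H=\lceil e^{\beta\Delta}\rceil$. Since $w=\Delta-O(1)$, Lemma 6 shows that $Q$ has a bottom-to-top crossing with probability tending to 1.

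Fix $\epsilon>0$ with $(d-1)\epsilon<\nu/2$. By (P3), almost surely on $\{\tau=\infty\}$, the following holds for all large $w$. The cluster of the origin stays in $|x|<w$ up to level $\lfloor(1-\epsilon)w/\nu\rfloor$, and it contains a site with $x>w$ at level $\lceil(1+\epsilon)w/\nu\rceil\le H$.

Between these two levels a path moves less than $2w$ horizontally. The path to that site therefore never touches the left side of $Q$. So a track in $Q$ joins the origin to the right side, and likewise one joins it to the left side.

Every bottom-to-top crossing meets one of these two tracks. Splicing gives an open path of length $H$ from the origin inside $Q$, with probability at least $\theta_d(p)-o(1)$. Since $\phi$ is injective on $Q$, we get $\mathbb P(Z\ge H)\ge\theta_d(p)-o(1)$.

*Infinite $d$.* We first recall the contour bound for $\mathbb L_2$ (see [12]), with sites closed with probability $\epsilon\le2^{-12}$. Suppose the cluster of the $w$ sites $(0,0),\dots,(2w-2,0)$ is finite. Surround each of its sites by a diamond of radius 1.

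Traversed clockwise, the outer boundary contains a walk of $\ell\ge2w$ diagonal steps from $(-1,0)$ to $(2w-1,0)$. Of these, $w+\ell/2$ go right. Each rightward step has a closed site just above it, and a site serves at most two such steps. Hence

$$a(w)\le\sum_{\ell\ge2w}4^\ell\epsilon^{w/2+\ell/4}\le(32\epsilon)^w .$$

Thus $\theta_2(1-\epsilon)\ge1-32\epsilon$ and $\gamma_2(1-\epsilon)\ge\ln\frac1{32\epsilon}$.

Now group the slots into blocks of a fixed length $b$. Call a block open if it contains an open slot, so that it is closed with probability $\epsilon=(1-p)^b$. Put $j=\lfloor\Delta/b\rfloor-1$. Once $D\ge4b$, any two slots whose blocks are $j-1$ or $j$ apart have distance in $\{L+1,\dots,\Delta\}$. So $Z$ is at least the size of the backward cluster of blocks with jumps $\{j-1,j\}$.

For large $b$ we have

$$\gamma_2(1-\epsilon)\ge b\ln\tfrac1{1-p}-\ln32>b\beta .$$

Since $j\sim\Delta/b$, the case $d=2$ gives $\liminf\mathbb P(Z\ge e^{\beta\Delta})\ge1-32(1-p)^b$. Let $b\to\infty$. ∎

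### D. Proof of Theorem 1

Since $R\le C$, it suffices to bound $R$ from below and $C$ from above.

*Lower bounds.* We have $\pi(k_j)\ge1-(k_j/n)^m\ge p$ and $\mu\to m(1-\rho)$. By (1), for every $N>0$,

$$R\ge\mu\max\Big\{\frac{k_r}n,\ \big(1-e^{-N/n}\big)\,\mathbb P_p(Z\ge N)\Big\}.$$

The first term gives the lower bound in (c), and in (b) when $\alpha=0$. In the remaining cases $\Delta\to\infty$, and we apply Lemma 7 with $N=e^{\beta\Delta}$.

In (a), choose $\beta<\gamma_d(p)$ with $\alpha\beta>1$. Then $N/n\to\infty$, so $\liminf R\ge m(1-\rho)\theta_d(p)$. In (b), we obtain $R\ge n^{\alpha\beta-1-o(1)}$ and let $\beta\uparrow\gamma_d(p)$.

*Upper bounds.* For finite $d$, use (2) with $r=\lfloor\sqrt n\rfloor$ and fixed $N$. Then $\eta\to0$ and $p'\to p$. The event $\{Z^*>N\}$ depends on finitely many sites, so Lemma 4 gives

$$\limsup C\le m(1-\rho)\,\mathbb P_p(Z^*>N).$$

As $N\to\infty$, the right side tends to $m(1-\rho)\theta_d(p)$. This proves (a) for finite $d$ and, by (P1), the critical case of (c). For $d=\infty$, the bound $C\le\mu$ proves (a).

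Next use (2) with $r=\lfloor\epsilon n\rfloor$ and $N=\infty$, for a small fixed $\epsilon>0$. Then

$$C\le O(1/n)\,(1+\mathbb E_{p'}Z),\qquad p'\to1-(\rho-\epsilon)^m .$$

If $p<p_c(d)$, choose $\epsilon$ so that this limit is subcritical. Lemma 4 and (P1) give $C=O(1/n)$.

In (b), fix $\beta>\gamma_d(p)$ and choose $\epsilon$ so that the limit is below the $p^+$ of Lemma 5. Then $C\le n^{\alpha\beta-1+o(1)}$. Let $\beta\downarrow\gamma_d(p)$. ∎

### E. Bounds for Finite Systems

Without an advantage, no protocol, whether or not it learns, improves on the worst-case throughput of random hopping over $2k_j$ channels.

**Theorem 8:** If $\Delta\le L$, then $C\le k_sk_r/(4k_j)$. Equality holds if $\max\{k_s,k_r\}\le2k_j\le n$.

*Proof:* We define a deterministic jammer that uses only the transmissions up to slot $t-\Delta-1$. Given these, $Y_t$ depends only on the receiver's randomness, so it is independent of $S_t$. Let $z_f^2$ be the conditional probability that $f\in S_t\cap Y_t$, with $z_f\ge0$. By the Cauchy–Schwarz inequality, $\sum_fz_f\le\sqrt{k_sk_r}$.

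Jam the $k_j$ channels with the largest $z_f$, and let $z$ be the smallest of these values. The conditional expected gain is at most

$$z\big(\sqrt{k_sk_r}-k_jz\big)\le k_sk_r/(4k_j).$$

Independent uniform hopping over $2k_j$ channels guarantees this value. ∎

The next theorem allows any bandwidth, including $n\gg k_j$. Lemma 3 is too coarse for this, because the jammer must now divide its effort in proportion to where the receiver searches.

**Theorem 9:** Let $k_s=k_r=1$, $L=0$, $\Delta\ge1$ and $\rho=k_j/n$. Then

$$R=\frac{1-\rho}{1+(n-1)\rho^\Delta}\qquad\text{and}\qquad R\le C\le113R .$$

*Proof:* Here $\mathbb P(Z=z)=\rho^\Delta(1-\rho^\Delta)^z$ and $h=1/n$, so (1) gives the formula for $R$.

For the upper bound, first assume $(1-\rho)\Delta\ge1/2$. Put

$$\delta=\frac\rho{2\Delta},\qquad\rho_0=\rho-\delta,\qquad p_0=1-\rho_0\le2(1-\rho),\qquad\lambda=\frac{n\delta}{p_0}.$$

Define $\omega$ and $\bar Y_t$ as in Lemma 3. Let $q_t(f)=\mathbb P(f\in\bar Y_t\mid\omega)$, now averaged over the jammer's earlier draws as well as over $\xi$. Put $\kappa_t(f)=\min\{1,\lambda q_t(f)\}$.

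Using fresh randomness, the jammer blocks each channel $f$ with probability at least $\rho_0+p_0\kappa_t(f)$. This is feasible, because these numbers lie in $[0,1]$ and sum to at most $n\rho_0+p_0\lambda=k_j$. By induction, $q_t$ depends only on transmissions up to slot $t-\Delta-1$, so the jammer is admissible.

Fix $\omega$. Let $X_s$ be the sender's channel in slot $s$, chosen arbitrarily if the sender is silent. Write $\kappa_s=\kappa_s(X_s)$, with $\kappa_s=0$ for $s\le0$. The events $X_s\notin J_s$ are independent and have probabilities at most $p_0(1-\kappa_s)$. By (3), an uninformed reception occurs in slot $s$ with probability at most

$$q_s(X_s)\,p_0(1-\kappa_s)\le p_0\kappa_s/\lambda .$$

Fix $t$. In a comparison model, let each slot $v$ be independently open with the larger probability $p_0(1-\kappa_v/2)$. Let $z_s$ be the probability, in this model, that no $\Delta$ consecutive slots strictly between $s$ and $t$ are closed. Note that $z_s$ is nondecreasing in $s$.

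If there is a reception at $t$, then no run of $\Delta$ jammed slots separates it from the last uninformed reception $s\le t$. The jamming after $s$ is independent of the event that slot $s$ has an uninformed reception. Hence

$$\mathbb E[g_t\mid\omega]\le\frac{p_0}\lambda\Big(1+p_0\sum_{s<t}\kappa_sz_s\Big).\tag{4}$$

For $v<t$, consider the following event in the comparison model: slot $v$ is open, the $\Delta$ slots before it are closed, and no closed run of length $\Delta$ lies between $v$ and $t$. These events are disjoint, so

$$1\ge\sum_{v<t}z_v\frac{p_0}2\prod_{i=1}^\Delta\Big(\rho_0+\frac{p_0\kappa_{v-i}}2\Big)\ge\frac{p_0^2\,\Delta\,\rho_0^{\Delta-1}}4\sum_{s<t-\Delta}\kappa_sz_s .$$

The remaining $\Delta$ terms of the sum in (4) are each at most 1. Therefore

$$\mathbb E[g_t\mid\omega]\le\frac{2p_0}{n\rho}\Big(p_0\Delta+(p_0\Delta)^2+4\rho_0^{1-\Delta}\Big).$$

With $x=p_0(\Delta-1)$, we have

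$$p_0\Delta+(p_0\Delta)^2\le2+3x+x^2\le3e^x\le3\rho_0^{1-\Delta}.$$

Also $\rho_0^{\Delta-1}\ge\rho^{\Delta-1}/2$. It follows that $C\le56(1-\rho)/(n\rho^\Delta)$.

If $(1-\rho)\Delta<1/2$, the jammer acts as if its latency were $\Delta'=\lceil1/(2(1-\rho))\rceil$. Since $\rho^{\Delta'}\ge\rho/2\ge\rho^\Delta/2$, we have $Cn\rho^\Delta\le112(1-\rho)$ in both cases. Adding $C\le1-\rho$ gives $C\le113R$. ∎

### F. Message Delivery with Erasure Codes

**Corollary 10:** Fix the system parameters with $D\ge1$, and let $0<\epsilon<1$. With a maximum distance separable code, Algorithm 1 delivers a message of $l$ packets within $\lceil(1+\epsilon)l/R\rceil$ slots with probability tending to 1 as $l\to\infty$, uniformly over jammers. Conversely, a protocol that collects $l$ packets by slot $T$ with probability at least $1-\epsilon$ against every jammer has $T\ge(1-\epsilon)l/C$.

*Proof:* Any $l$ coded fragments determine the message, so the first claim follows from Lemma 2. For the second, such a protocol guarantees $\mathbb EG_T\ge(1-\epsilon)l$, and no protocol guarantees more than $CT$. ∎

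In case (a) of Theorem 1 we have $R/C\to1$. There the delivery time of Algorithm 1 for long messages is asymptotically optimal, including its leading constant.

## VI. NUMERICAL RESULTS

Table II evaluates Theorems 8 and 9 for $n=200$, $k_j=100$, $k_s=k_r=1$ and $L=0$. The entry for $\Delta=0$ is the throughput of ordinary UFH, and the others are values of $R$. The shared-key throughput is 0.5.

**TABLE II. Packets per timeslot**

| $\Delta$ | 0 | 1 | 5 | 8 | 10 | 15 |
|---|---|---|---|---|---|---|
| Throughput | 0.0025 | 0.0050 | 0.069 | 0.281 | 0.419 | 0.497 |

If the 10 ms of [1] is taken as the jammer's latency, then $\Delta$ lies between 5 and 15. A receiver with $L=0$ then gains a factor of about 28 to 199 over UFH. The hop list takes at most 120 bits, compared with the packets of 7,000 to 20,000 bits considered in [1].

For $D=2$, the numerical estimate $p_c(2)\approx0.7055$ [17] places the critical jammed fraction near 0.29 for $m=1$ and near 0.67 for $m=3$. No proof above uses this estimate.

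## VII. CONCLUSION

For one-way keyless hopping with unforgeable packets, fixed numbers of radios and a fixed jammed fraction, the order-$n$ slowdown of UFH is governed by the two latencies. It is unavoidable when the receiver leads by at most one slot, or when the associated percolation is subcritical. It disappears when the percolation is supercritical and the jammer's latency exceeds a logarithmic threshold. In that regime, announcing each hop during the window that only the receiver can use is asymptotically optimal among all protocols.

Two boundary cases are determined only in part: we obtain just the exponent when $\alpha\gamma_d(p)=1$, and no decay rate when $p=p_c(d)$. We also do not know whether $C=R$ holds exactly in Theorem 9.

## REFERENCES

[1] Q. Wang, P. Xu, K. Ren, and X.-Y. Li, "Delay-bounded adaptive UFH-based anti-jamming wireless communication," *IEEE INFOCOM*, 2011.

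[2] M. Strasser, C. Pöpper, S. Čapkun, and M. Čagalj, "Jamming-resistant key establishment using uncoordinated frequency hopping," *IEEE Symp. Security and Privacy*, 2008.

[3] M. Strasser, C. Pöpper, and S. Čapkun, "Efficient uncoordinated FHSS anti-jamming communication," *ACM MobiHoc*, 2009.

[4] P. Zhou and T. Jiang, "Towards optimal adaptive wireless communications in unknown environments," arXiv:1505.06608.

[5] D. Meier, Y. A. Pignolet, S. Schmid, and R. Wattenhofer, "Speed dating despite jammers," *DCOSS*, 2009.

[6] A. Liu, P. Ning, H. Dai, and Y. Liu, "USD-FH: Jamming-resistant wireless communication using frequency hopping with uncoordinated seed disclosure," *IEEE MASS*, 2010.

[7] T. Jin, G. Noubir, and B. Thapa, "Zero pre-shared secret key establishment in the presence of jammers," *ACM MobiHoc*, 2009.

[8] D. J. Torrieri, "Fundamental limitations on repeater jamming of frequency-hopping communications," *IEEE J. Sel. Areas Commun.*, vol. 7, 1989.

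[9] B. K. Dey, S. Jaggi, M. Langberg, and A. D. Sarwate, "Coding against delayed adversaries," *IEEE ISIT*, 2010.

[10] B. K. Dey, S. Jaggi, M. Langberg, and A. D. Sarwate, "The benefit of a 1-bit jump-start, and the necessity of stochastic encoding, in jamming channels," arXiv:1602.02384.

[11] O. Gossner and T. Tomala, "Secret correlation in repeated games with imperfect monitoring," *Math. Oper. Res.*, vol. 32, pp. 413–424, 2007.

[12] R. Durrett, "Oriented percolation in two dimensions," *Ann. Probab.*, vol. 12, pp. 999–1040, 1984.

[13] R. Durrett and R. H. Schonmann, "Stochastic growth models," in *Percolation Theory and Ergodic Theory of Infinite Particle Systems*, Springer, 1987.

[14] I. Hartarsky and R. Szabó, "Generalised oriented site percolation," arXiv:2103.15621, version of December 2021.

[15] R. Durrett and R. H. Schonmann, "The contact process on a finite set. II," *Ann. Probab.*, vol. 16, pp. 1570–1583, 1988.

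[16] I. Benjamini and O. Schramm, "Percolation beyond $\mathbb Z^d$, many questions and a few answers," *Electron. Commun. Probab.*, vol. 1, pp. 71–82, 1996.

[17] I. Jensen, "Low-density series expansions for directed percolation: I. A new efficient algorithm with applications to the square lattice," *J. Phys. A*, vol. 32, 1999.
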